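# A One-Recursion Proof of Convergence for Private and Quantized Collaborative Learning with Smooth, Strongly Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Ding, Liang, Bi, and Pan (2021) introduced two decentralized algorithms, `Q-DPSGD-1` and `Q-DPSGD-2`, that combine privacy noise, random quantization and computation deadlines. Their main convergence theorem concerns smooth, strongly convex losses on a connected network with an unbiased quantizer of bounded variance. It gives `Q-DPSGD-1` a mean squared error of order $T^{-\delta}$ after $T$ iterations, for any $\delta<1/2$ and large $T$. This paper gives a short, self-contained proof. Completing a square in the penalized objective produces an explicit point near the optimum, and the textbook stochastic gradient inequality at that point yields the theorem. No consensus estimate or fixed-point analysis is needed. The constants are explicit, the loss need not be Lipschitz, and the same argument covers `Q-DPSGD-2`.

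## Introduction

In collaborative learning, agents train a common model by exchanging messages with their neighbors. Quantization makes these messages cheaper, and added noise protects the samples behind them. Neither perturbation vanishes during training, so it takes an argument to show that the agents still reach the minimizer.

Ding et al. (2021) state this for `Q-DPSGD-1` in their Theorem 2. We take it as their main theorem, since their privacy–accuracy trade-off is derived from it. Existing analyses of this type of iteration have two parts. Some track the network average and the disagreement between agents. Others prove convergence to the fixed point of the noiseless iteration, and then estimate the distance from that implicitly defined point to the optimum.

In this paper, we measure the distance to a point given by a formula, which makes a second part unnecessary. The contributions are as follows.

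- We prove Theorem 2 of Ding et al. from one identity and one scalar recursion, with the same step sizes and the whole range of exponents. The network term carries $\kappa/n$ in place of $\kappa^2$, where $\kappa$ is the condition number and $n$ is the number of agents.
- We drop the Lipschitz assumption on the loss, which contradicts strong convexity on $\mathbb R^p$. The gradient variance is used only at the initial point.
- We obtain the strongly convex rate of `Q-DPSGD-2`, without message truncation, by changing one noise parameter.

The privacy guarantees of Ding et al. are separate statements, and we neither use nor reprove them. Our simplification relies on convexity. For completeness, the Appendix derives the non-convex $T^{-1/3}$ rate for smooth Lipschitz losses with an objective bounded below. That argument is the standard one, and its coefficients differ from those of Ding et al.

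## Related Works

Yuan, Ling, and Yin (2016) analyzed decentralized gradient descent as gradient descent on a penalized objective. Reisizadeh et al. (2019a) used this view for the quantized iteration with two step sizes. They proved one lemma on convergence to the penalized minimizer and another on its distance from the optimum. Reisizadeh et al. (2019b) added deadlines, and the theorem of Ding et al. extends their bound to privacy noise. Analyses through the average and the disagreement include Lian et al. (2017), Koloskova et al. (2020), and Reisizadeh, Touri, and Mohajer (2021). The last two also allow time-varying graphs, which we do not treat.

The simplest earlier treatment we know is that of Larsson and Michelusi (2025), also used by Michelusi (2026). It applies a mean Hessian theorem to obtain a contraction, proves a noisy contraction theorem around the fixed point, and separately bounds the error of that point. Vogels, Hendrikx, and Jaggi (2023) and Versini, Mangold, and Dieuleveut (2026) also study the fixed point and its bias. As we recall, the bias bound of Vogels et al. already involves the pseudo-inverse of the Laplacian and is linear in $\kappa$, so we claim neither feature as new.

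Our ingredients are classical. Absorbing a multiplier into a shifted quadratic penalty goes back to Hestenes (1969) and Powell (1969). Paying for state-dependent gradient noise with the descent term is standard (Gower et al. 2019). What we add is the use of the shifted point as the comparison point for the iterates, which removes the fixed point from the proof.

## Problem Setting and Preliminaries

Each of $n\ge2$ agents holds samples $\theta_i^1,\dots,\theta_i^m$. Together they minimize

$$f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)=\frac1m\sum_{j=1}^m\ell(x,\theta_i^j),\qquad x\in\mathbb R^p .$$

The population risk is $F(x)=\mathbb E_{\theta\sim\mathcal P}\,\ell(x,\theta)$.

**Assumption 1.** *The weight matrix $W$ is symmetric with nonnegative entries, $W\mathbf 1=\mathbf 1$, and $\mathrm{null}(I-W)=\mathrm{span}(\mathbf 1)$.*

**Assumption 2.** *For every $x$, the quantizer satisfies $\mathbb E\,Q(x)=x$ and $\mathbb E\|Q(x)-x\|^2\le\widetilde\sigma^2$.*

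**Assumption 3.** *Each $\ell(\cdot,\theta)$ is $L$-smooth, that is, its gradient is $L$-Lipschitz.*

**Assumption 4.** *For every $x$, $\mathbb E_{\theta\sim\mathcal P}\nabla\ell(x,\theta)=\nabla F(x)$ and $\mathbb E_{\theta\sim\mathcal P}\|\nabla\ell(x,\theta)-\nabla F(x)\|^2\le\gamma^2$.*

**Assumption 5.** *Each $\ell(\cdot,\theta)$ is $\mu$-strongly convex.*

The eigenvalues of $I-W$ lie in $[0,2]$. Let $\lambda$ be the smallest positive one. Then $\lambda\ge1-\beta$, where $\beta$ is the second largest modulus of an eigenvalue of $W$. Let $x^*$ minimize $f$, and put

$$\kappa=\frac L\mu,\qquad E^2=2L\sum_{i=1}^n\big(f_i(0)-\min f_i\big),\qquad \gamma_0^2=\frac1{mn}\sum_{i,j}\|\nabla\ell(0,\theta_i^j)-\nabla f_i(0)\|^2 .$$

Ding et al. write $\hat K$ for $L$, and their formula for $E^2$ has $K$ in place of $\hat K$. That formula appears in Reisizadeh et al. (2019b), where $K$ is the smoothness constant, and we read it accordingly. The other reading changes $E^2$ by the fixed factor $K/L$. Below, $K$ only sets the scale of the privacy noise.

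### Computation Model

At iteration $t$, agent $i$ has a random speed $V_{i,t}$, distributed as $V$. Before the deadline $T_d$ it processes a uniformly sampled batch $\mathcal S_{i,t}$ of positive integer size $V_{i,t}T_d$, capped at $m$. We write $\widetilde\nabla f_i$ for the average gradient over that batch. Thus

$$\mathbb E\frac1{|\mathcal S_{i,t}|}\le\frac2b,\qquad\text{where}\quad\frac1b=\max\Big\{\frac{\mathbb E[1/V]}{T_d},\frac1m\Big\}.$$

Batch indices, quantizations and privacy noises use fresh, mutually independent randomness for each agent and iteration. Expectations are over this randomness, with the data fixed, unless stated otherwise.

## Main Methods

### Q-DPSGD-1

Every agent starts at $x_{i,0}=0$, broadcasts $z_{i,t}=Q(x_{i,t})$, and updates

$$x_{i,t+1}=(1-\varepsilon+\varepsilon w_{ii})x_{i,t}+\varepsilon\sum_{j\ne i}w_{ij}z_{j,t}-\alpha\varepsilon\big(\widetilde\nabla f_i(x_{i,t})+\zeta_{i,t}\big),\tag{1}$$

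where $\zeta_{i,t}\sim\mathcal N(0,\sigma^2K^2I_p)$.

**Convergence analysis.** The main result is the following.

**Theorem 1 (Strongly Convex).** *Let Assumptions 1, 2, 3 and 5 hold. Fix $\delta\in(0,1/2)$ and take $\varepsilon=T^{-3\delta/2}$ and $\alpha=2T^{-\delta/2}$. There is a $T_{\min}$, depending only on $\delta,L,\mu$, such that for every dataset and every $T\ge T_{\min}$, `Q-DPSGD-1` satisfies*

$$\frac1n\sum_{i=1}^n\mathbb E\|x_{i,T}-x^*\|^2\le\Big(\frac{28\kappa E^2}{n\lambda^2}+\frac{\widetilde\sigma^2}\mu\Big)\frac1{T^{\delta}}+\Big(\frac{16\gamma_0^2}{\mu b}+\frac{4pK^2\sigma^2}\mu\Big)\frac1{T^{2\delta}}.$$

*If the samples are drawn from $\mathcal P$ and Assumption 4 holds, the bound also holds in expectation over the data, with $\gamma^2$ in place of $\gamma_0^2$ and $E^2$ replaced by its mean.*

**Remark 1.** Since $\kappa/(n\lambda^2)\le\kappa^2/(1-\beta)^2$, this gives Theorem 2 of Ding et al. term by term, with absolute constants. If Assumption 4 is instead imposed on the empirical distribution of a fixed dataset, then $\gamma_0\le\gamma$ and no averaging over data is needed.

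**Remark 2.** Ding et al. also assume that $\ell$ is $K$-Lipschitz. A strongly convex function on $\mathbb R^p$ has an unbounded gradient (see Larsson and Michelusi 2025), so dropping this assumption is what makes the hypotheses satisfiable.

### Q-DPSGD-2

The second algorithm removes $\zeta_{i,t}$ from (1) and broadcasts $z_{i,t}=Q(x_{i,t})+\zeta_{i,t}$ instead. The coordinates of $\zeta_{i,t}$ are now independent discrete Gaussians on the grid $\eta\mathbb Z$, with mass proportional to $e^{-u^2/(2\sigma^2K^2)}$ at $u$. As in Algorithm 2 of Ding et al., messages are not truncated.

**Convergence analysis.** The privacy noise now enters in the same way as the quantization noise.

**Theorem 2 (Strongly Convex).** *In the setting of Theorem 1, but with $\alpha=T^{-\delta/2}$, `Q-DPSGD-2` satisfies*

$$\frac1n\sum_{i=1}^n\mathbb E\|x_{i,T}-x^*\|^2\le\Big(\frac{7\kappa E^2}{n\lambda^2}+\frac{2(\widetilde\sigma^2+pK^2\sigma^2)}\mu\Big)\frac1{T^{\delta}}+\frac{8\gamma_0^2}{\mu b}\,\frac1{T^{2\delta}}$$

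*for $T\ge T_{\min}$. The statement about averaging over the data holds as before.*

**Remark 3.** Theorem 6 of Ding et al. has $pK^2\sigma^2/\eta^2$ where this bound has $pK^2\sigma^2$. It therefore follows with absolute constants when $\eta\le1$, and up to the fixed factor $\eta^2$ otherwise.

## Proofs

Stack the local models into $X=(x_1,\dots,x_n)\in\mathbb R^{np}$, and set

$$X^*=(x^*,\dots,x^*),\qquad \Phi(X)=\sum_i f_i(x_i),\qquad A=(I-W)\otimes I_p .$$

The function $\Phi$ is $L$-smooth and $\mu$-strongly convex, and $E^2=2L(\Phi(0)-\min\Phi)$. Every $M$-smooth function $\varphi$ that is bounded below satisfies

$$\|\nabla\varphi(X)\|^2\le2M\big(\varphi(X)-\inf\varphi\big),\tag{2}$$

because a gradient step with step size $1/M$ lowers $\varphi$ by at least $\|\nabla\varphi(X)\|^2/(2M)$.

### Proof of Theorem 1

**Step 1: Collect the noise.** Let $G_t(X)$ stack the batch gradients, let $Z_t$ stack the messages, and put $W'=(W-\operatorname{diag}W)\otimes I_p$. Then (1) reads

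$$X_{t+1}=X_t-\varepsilon\big(AX_t+\alpha\nabla\Phi(X_t)+\xi_t\big),\tag{3}$$

$$\xi_t=W'(X_t-Z_t)+\alpha\big(G_t(X_t)-\nabla\Phi(X_t)\big)+\alpha\zeta_t .$$

Given the past, the three terms of $\xi_t$ are independent and centered. We have $\|W'\|\le1$, since $W'$ is symmetric and nonnegative with row sums at most one. A variance is at most the second moment about any fixed point, and $G_t$ is $L$-Lipschitz. So for fixed $X$,

$$\mathbb E\|G_t(X)-\nabla\Phi(X)\|^2\le\mathbb E\|G_t(X)-\nabla\Phi(0)\|^2\le2L^2\|X\|^2+2\,\mathbb E\|G_t(0)-\nabla\Phi(0)\|^2 .$$

The last expectation is a sum of variances of sample means, and is at most $2n\gamma_0^2/b$. Hence

$$\mathbb E\|\xi_t\|^2\le ns^2+2\alpha^2L^2\,\mathbb E\|X_t\|^2,\qquad s^2=\widetilde\sigma^2+\alpha^2\big(pK^2\sigma^2+4\gamma_0^2/b\big).\tag{4}$$

In particular, all second moments are finite by induction.

**Step 2: Complete the square.** Let $g=\nabla\Phi(X^*)$. Its blocks sum to $n\nabla f(x^*)=0$, so $g$ is orthogonal to $\ker A$ and lies in the range of $A$. With $A^\dagger$ the pseudo-inverse, define

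$$Y=X^*-\alpha A^\dagger g,$$

$$h(X)=\tfrac12\langle X-Y,A(X-Y)\rangle+\alpha\big[\Phi(X)-\Phi(X^*)-\langle g,X-X^*\rangle\big].$$

Since $AY=-\alpha g$,

$$\nabla h(X)=AX+\alpha\nabla\Phi(X).$$

Thus (3) is stochastic gradient descent on $h$, which is $\alpha\mu$-strongly convex and $(2+\alpha L)$-smooth.

The first term of $h$ is nonnegative and vanishes at $Y$. The bracket lies between $\frac\mu2\|X-X^*\|^2$ and $\frac L2\|X-X^*\|^2$. With $r=\|Y-X^*\|$, we read off

$$h(X)\ge\frac{\alpha\mu}2\|X-X^*\|^2\ge0,\qquad h(Y)\le\frac{\alpha L}2r^2 .\tag{5}$$

Both $r$ and $\|X^*\|$ are controlled by $E$. Inequality (2) and $\Phi(X^*)\le\Phi(0)$ give $\|g\|\le E$. Since $\langle g,X^*\rangle=0$, the bracket at $X=0$ equals $\Phi(0)-\Phi(X^*)\le E^2/(2L)$. Therefore

$$r\le\frac{\alpha E}\lambda,\qquad\|X^*\|^2\le\frac{E^2}{L\mu}.\tag{6}$$

**Step 3: Run the usual recursion at $Y$.** Suppose that

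$$\varepsilon(2+5\alpha\kappa L)\le1.\tag{7}$$

Put $q=\alpha\varepsilon\mu$, so that $q<1$, and let $e_t=\mathbb E\|X_t-Y\|^2$. Strong convexity of $h$, together with (2), (5) and (6), gives

$$\begin{aligned}
\langle\nabla h(X),X-Y\rangle&\ge h(X)-h(Y)+\tfrac{\alpha\mu}2\|X-Y\|^2,\\
\|\nabla h(X)\|^2&\le2(2+\alpha L)\,h(X),\\
2\alpha^2L^2\|X\|^2&\le4\alpha^2L^2\big(\|X-X^*\|^2+\|X^*\|^2\big)\le8\alpha\kappa L\,h(X)+4\alpha^2\kappa E^2 .
\end{aligned}$$

Expand $\|X_{t+1}-Y\|^2$ using (3), and insert these three bounds and (4):

$$\begin{aligned}
e_{t+1}&=e_t-2\varepsilon\,\mathbb E\langle\nabla h(X_t),X_t-Y\rangle+\varepsilon^2\,\mathbb E\|\nabla h(X_t)\|^2+\varepsilon^2\,\mathbb E\|\xi_t\|^2\\
&\le(1-q)e_t+2\varepsilon h(Y)+\varepsilon^2(ns^2+4\alpha^2\kappa E^2)-2\varepsilon\big[1-\varepsilon(2+\alpha L+4\alpha\kappa L)\big]\mathbb E\,h(X_t).
\end{aligned}$$

The last term can be dropped, by (7) and $h\ge0$. By (5), $2\varepsilon h(Y)\le q\kappa r^2$. Also $e_0=\|Y\|^2=\|X^*\|^2+r^2$, because $A^\dagger g$ is orthogonal to $X^*$. Summing the geometric series gives

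$$e_T\le e^{-qT}\|X^*\|^2+(1+\kappa)r^2+\frac\varepsilon{\alpha\mu}(ns^2+4\alpha^2\kappa E^2).$$

Now use $\mathbb E\|X_T-X^*\|^2\le2e_T+2r^2$ and (6):

$$\frac1n\mathbb E\|X_T-X^*\|^2\le\frac{E^2}n\Big[\frac{6\kappa\alpha^2}{\lambda^2}+\frac{8\kappa\alpha\varepsilon}\mu+\frac{2e^{-\alpha\varepsilon\mu T}}{L\mu}\Big]+\frac{2\varepsilon s^2}{\alpha\mu}.\tag{8}$$

**Step 4: Substitute the step sizes.** As $T\to\infty$, the quantities $\alpha$, $\varepsilon$ and $\varepsilon/\alpha$ tend to zero, while $\alpha\varepsilon T\ge T^{1-2\delta}$. So beyond some $T_{\min}(\delta,L,\mu)$, condition (7) holds and the last two terms in the bracket of (8) sum to at most $\alpha^2/4\le\kappa\alpha^2/\lambda^2$. Hence

$$\frac1n\mathbb E\|X_T-X^*\|^2\le\frac{7\kappa E^2}{n\lambda^2}\,\alpha^2+\frac{2\varepsilon}{\alpha\mu}\,s^2 .\tag{9}$$

With $\alpha^2=4T^{-\delta}$ and $2\varepsilon/\alpha=T^{-\delta}$, this is the stated bound.

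Finally, a mean minimizes the sum of squared deviations, so

$$\gamma_0^2\le\frac1{mn}\sum_{i,j}\|\nabla\ell(0,\theta_i^j)-\nabla F(0)\|^2 .$$

Under Assumption 4 the right side has expectation at most $\gamma^2$. Since $T_{\min}$ does not depend on the data, the bound can be averaged over them. ∎

### Proof of Theorem 2

The distribution on $\mathbb Z$ with mass proportional to $e^{-u^2/(2\tau^2)}$ has mean zero and variance at most $\tau^2$ (Canonne, Kamath, and Steinke 2020). Taking $\tau=\sigma K/\eta$ and rescaling by $\eta$ gives $\mathbb E\|\zeta_{i,t}\|^2\le pK^2\sigma^2$.

In Step 1 the term $\alpha\zeta_t$ disappears, and each message error is centered with variance at most $\widetilde\sigma^2+pK^2\sigma^2$. So (3) and (4) hold with

$$s^2=\widetilde\sigma^2+pK^2\sigma^2+4\alpha^2\gamma_0^2/b .$$

The derivation of (9) and the averaging over data are unchanged. Substitute $\alpha^2=T^{-\delta}$ and $2\varepsilon/\alpha=2T^{-\delta}$. ∎

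**Remark 4.** The recursion charges $2h(U)/(\alpha\mu)$ for a comparison point $U$. The obvious choice $U=X^*$ has $h(X^*)=\frac{\alpha^2}2\langle g,A^\dagger g\rangle$, which gives only the rate $T^{-\delta/2}$. Moving to $Y$ lowers $h$ to order $\alpha^3$ and gives the full rate.

## Conclusion

For smooth, strongly convex losses, the convergence of `Q-DPSGD-1` and `Q-DPSGD-2` follows from the ordinary stochastic gradient recursion, centered at $X^*-\alpha A^\dagger\nabla\Phi(X^*)$. The spectral gap is needed only to bound the length of this shift, and the two algorithms differ only in the value of $s^2$.

## Appendix: The Non-convex Rate

Nothing above depends on this appendix. It follows the standard approach of Lian et al. (2017), and no novelty is claimed for it.

Write $\bar x_t=\frac1n\sum_ix_{i,t}$. Let $H$ and $\Gamma$ satisfy, for all $t$,

$$\frac1n\sum_i\mathbb E\|\nabla f_i(\bar x_t)-\nabla f(\bar x_t)\|^2\le H^2,\qquad\frac1n\mathbb E\|G_t(X_t)-\nabla\Phi(X_t)\|^2\le\Gamma^2 .$$

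For a $K$-Lipschitz loss, $H=\Gamma=K$ is always admissible. Put $v^2=\widetilde\sigma^2+\alpha^2(pK^2\sigma^2+\Gamma^2)$ for `Q-DPSGD-1`, and $v^2=\widetilde\sigma^2+pK^2\sigma^2+\alpha^2\Gamma^2$ for `Q-DPSGD-2`.

**Proposition 1 (Non-convex).** *Let Assumptions 1–3 hold, let $f$ be bounded below, and let $H,\Gamma$ be as above. Take $\alpha=T^{-1/6}$ and $\varepsilon=T^{-1/2}$ with $T\ge\max\{4,(2L/\lambda)^6\}$. Then both algorithms satisfy*

$$\frac1n\sum_i\mathbb E\|x_{i,t}-\bar x_t\|^2\le C:=\frac{4H^2}{\lambda^2T^{1/3}}+\frac{2v^2}{\lambda T^{1/2}}\qquad(0\le t\le T),$$

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(\bar x_t)\|^2\le\frac{2(f(0)-\inf f)+Lv^2/n}{T^{1/3}}+L^2C .$$

**Remark 5.** These are the $T^{-1/3}$ rates of Theorems 3 and 7 of Ding et al., but not their printed coefficients. Their gradient bounds omit the initial gap $f(0)-\inf f$. Some such term is necessary, because their right sides vanish when all noise parameters do. Their factor $\gamma^2/m$ corresponds to $H^2$, but Assumption 4 supplies that value only at points independent of the data.

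*Proof.* As in Step 1, $\mathbb E\|\xi_t\|^2\le nv^2$. The agents' noises are independent and $W'$ has column sums at most one, so the block average $\bar\xi_t$ satisfies $\mathbb E\|\bar\xi_t\|^2\le v^2/n$.

Let $\Pi$ be the orthogonal projection onto the range of $A$, and put $c_t=\frac1n\mathbb E\|\Pi X_t\|^2$. This is the left side of the first claim. Since $\varepsilon\le1/2$ and $\alpha L\le\lambda/2$,

$$\big\|(I-\varepsilon A)\Pi X_t-\alpha\varepsilon\Pi\nabla\Phi(X_t)\big\|\le\Big(1-\frac{\varepsilon\lambda}2\Big)\|\Pi X_t\|+\alpha\varepsilon\|\Pi\nabla\Phi(\mathbf 1\otimes\bar x_t)\| .$$

By (3) and convexity of the square,

$$c_{t+1}\le\Big(1-\frac{\varepsilon\lambda}2\Big)c_t+\frac{\varepsilon\lambda}2\cdot\frac{4\alpha^2H^2}{\lambda^2}+\varepsilon^2v^2=\Big(1-\frac{\varepsilon\lambda}2\Big)c_t+\frac{\varepsilon\lambda}2C .$$

As $c_0=0$, the first claim follows.

Next, $\bar x_{t+1}=\bar x_t-\alpha\varepsilon u_t-\varepsilon\bar\xi_t$, where $u_t=\frac1n\sum_i\nabla f_i(x_{i,t})$ satisfies $\mathbb E\|u_t-\nabla f(\bar x_t)\|^2\le L^2C$. Use smoothness of $f$, the inequality $\alpha\varepsilon L\le1$, and the identity $2\langle a,u\rangle=\|a\|^2+\|u\|^2-\|a-u\|^2$ to get

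$$\mathbb Ef(\bar x_{t+1})\le\mathbb Ef(\bar x_t)-\frac{\alpha\varepsilon}2\mathbb E\|\nabla f(\bar x_t)\|^2+\frac{\alpha\varepsilon}2L^2C+\frac{L\varepsilon^2v^2}{2n}.$$

Summing over $t$ and dividing by $\alpha\varepsilon T/2$ proves the second claim. ∎
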